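# Underestimated Lipschitz Constants in the PRP–LS Family of Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang and Shi joined the PRP method ($u=0$) to the LS method ($u=1$) by a one-parameter family, with an Armijo-type line search that uses any one of three estimates of the Lipschitz constant $L$ of the gradient. We show that the choice of estimate decides both convergence and complexity. Let the objective be bounded below, and restart only when a direction is not a descent direction. With the first estimate, every member of the family has the optimal iteration complexity $O(L\Delta/\epsilon^2)$, where $\Delta$ is the initial gap, uniformly in the initial guess $L_0\le L$. With either of the other two, every member with $u<1$ fails to converge on some $C^\infty$ function of two variables with bounded level sets. The LS method converges with all three. For fixed algorithmic parameters, its worst-case complexity grows exactly like $L$, $L^4$ and $L^2$, respectively.

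**Key words.** Unconstrained optimization; Conjugate gradient method; Armijo-type line search; Global convergence; Worst-case complexity

## 1 Introduction

We are concerned with the problem

$$\min\ f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ may be nonconvex and has an $L$-Lipschitz gradient $g$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In [1], Hu, Zhang and Shi studied the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{D_k},\qquad D_k=(1-u)\|g_k\|^2-u\,g_k^Td_k,\qquad u\in[0,1]. \tag{1.3}$$

Its endpoints are the Polak–Ribière–Polyak (PRP) method and the Liu–Storey (LS) method. The first trial step is scaled by an estimate $L_k$ of $L$, obtained from one of the rules

$$L_{k+1}=\max\Big\{L_0,\frac{\|y_k\|}{\|s_k\|}\Big\}, \tag{I}$$

$$L_{k+1}=\max\Big\{L_0,\min\Big\{\frac{\|y_k\|^2}{|s_k^Ty_k|},M\Big\}\Big\}, \tag{II}$$

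$$L_{k+1}=\max\Big\{L_0,\frac{|s_k^Ty_k|}{\|s_k\|^2}\Big\}. \tag{III}$$

Here $0<L_0<M$, and the quotient in (II) is read as $+\infty$ if $s_k^Ty_k=0$. The last two rules use the Barzilai–Borwein quotients [2].

Theorem 3.1 of [1] asserts convergence for all $u$ and all three rules. However, the proof of Lemma 2.2 there needs $L_k\ge L$, while the rules may give $L_k\ll L$. This leads to our question: *when $L$ is underestimated, does it matter which rule and which $u$ are used?*

Let $\Delta=f(x_0)-\inf f$. Table 1 gives the answer, for the algorithm restarted only when $g_k^Td_k\ge0$.

**Table 1.** Worst-case number of iterations needed to reach $\|g_k\|\le\epsilon$. The algorithmic parameters are fixed, $L$ is large, and $\Delta/\epsilon^2$ is large relative to $L$.

| | Rule (I) | Rule (II) | Rule (III) |
|---|---|---|---|
| $0\le u<1$ | $\Theta(L\Delta/\epsilon^2)$ | may not converge | may not converge |
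| $u=1$ | $\Theta(L\Delta/\epsilon^2)$ | $\Theta(L^4\Delta/\epsilon^2)$ | $\Theta(L^2\Delta/\epsilon^2)$ |

The lower bound in the first column is that of Carmon, Duchi, Hinder and Sidford [3]: in sufficiently high dimension, a method whose steps lie in the span of the gradients seen so far needs $\Omega(L\Delta/\epsilon^2)$ iterations in the worst case. Everything else in the table is proved below. Our examples never trigger the restart, so they apply to the algorithm as printed in [1].

In [4], Grippo and Lucidi obtained convergence of the PRP method from steps of order $|g_k^Td_k|/\|d_k\|^2$, together with a descent test on the next direction. Sun and Zhang [5] used closed-form steps with a known $L$. Shi and Shen [6] used the estimates above in an Armijo-type search for the LS method. Recent complexity results for nonconvex conjugate gradient methods, such as [7, 8, 9], enforce the quality of the direction by restart tests or safeguards. Our upper bounds need no sufficient descent, angle or length test, and no knowledge of $L$.

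In [10], Powell showed that the PRP method can cycle with exact line searches, and Dai [11] gave related examples with Wolfe steps. We borrow their idea of prescribing a symmetric trajectory and then fitting a function to it. Slow examples were built by interpolation in [12]. The additional difficulty here is that the step lengths cannot be chosen, because the trajectory itself determines them through $L_k$.

## 2 The Armijo-type line search

The upper bounds use the following assumption.

**Assumption A.** The function $f$ is continuously differentiable and bounded below. Its gradient is $L$-Lipschitz on an open convex set containing $\{x: f(x)\le f(x_0)\}$.

Enlarging $L$ if necessary, we take $L\ge L_0$, and also $L\ge M$ when rule (II) is used. Thus $L_0\le L_k\le L$ for all $k$.

Fix $\delta,\theta\in(0,\frac12)$ and $\rho\in(0,1)$. Our $\theta$ is the number $1-c$ of [1].

**Algorithm.**

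*Step 0.* Choose $x_0$ and one of the rules (I)–(III). Put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise, if $g_k^Td_k\ge0$, replace $d_k$ by $-g_k$.

*Step 2.* Put $\eta_k=\theta D_k/(L_k\|d_k\|^2)$. Let $\alpha_k$ be the first of $\eta_k,\rho\eta_k,\rho^2\eta_k,\dots$ for which

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{2.1}$$

*Step 3.* Compute $x_{k+1}$, $d_{k+1}$ and $L_{k+1}$. Increase $k$ by one and return to Step 1.

The restart in Step 1 is our only addition to [1]. Uphill directions do occur. If $f(x)=\lambda x^2/2$ and $t=\theta\lambda/L_0\in(1,2-2\delta)$, then $\eta_0$ is accepted and (1.2) gives $d_1=(t-1)g_1$.

Set $\mu=\min\{\theta,\rho,\frac13\}$ and

$$p_k=-\frac{g_k^Td_k}{\|d_k\|},\qquad w_k=-g_k^Ts_k=p_k\|s_k\|,\qquad h_k=\frac{\alpha_k\|d_k\|^2}{D_k},\qquad t_k=h_k\frac{\|y_k\|}{\|s_k\|}.$$

Note that $h_k\le\theta/L_k$ and $t_k\le Lh_k$.

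**Lemma 2.1.** *Under Assumption A, Step 2 terminates and $\sum_kw_k\le\Delta/\delta$. For each $k$, either $h_k=\theta/L_k$ or $\|s_k\|\ge\rho p_k/L$.*

*Proof.* Let $e=d_k/\|d_k\|$. As long as the segment from $x_k$ to $x_k+\sigma e$ stays in the level set,

$$f(x_k+\sigma e)\le f(x_k)-p_k\sigma+L\sigma^2/2.$$

Hence the segment cannot leave the level set while $\sigma\le p_k/L$, and every step of such a length satisfies (2.1). A rejected step is therefore longer than $p_k/L$, which gives the alternative. Summing (2.1) bounds $\sum w_k$. ∎

**Lemma 2.2.** *Whenever $g_{k+1}\neq0$, we have*

$$\|d_{k+1}+g_{k+1}\|\le t_k\|g_{k+1}\|, \tag{2.2}$$

$$\|g_{k+1}\|\le(1+t_k)p_{k+1}+t_k\Big(p_k+\frac{|s_k^Ty_k|}{\|s_k\|}\Big). \tag{2.3}$$

*Proof.* Both inequalities are clear after a restart. Otherwise (2.2) follows from

$$\|\beta_{k+1}d_k\|\le\|g_{k+1}\|\,\|y_k\|\,\|d_k\|/D_k=t_k\|g_{k+1}\|.$$

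For (2.3), write $\|g_{k+1}\|^2=p_{k+1}\|d_{k+1}\|+\beta_{k+1}(g_k+y_k)^Td_k$. Apply the same estimate to both terms and divide by $\|g_{k+1}\|$. ∎

The use of two consecutive directions in place of sufficient descent, as in (2.3), goes back to Dai et al. [13].

The next lemma produces trajectories in the plane. We identify $\mathbb R^2$ with $\mathbb C$, so that $v^Tv'=\operatorname{Re}(\bar vv')$. For $\zeta\ne0$ and $\zeta'\ne1$, put

$$m(\zeta)=1-u+u\operatorname{Re}\zeta,\qquad z=\frac{\zeta}{\zeta'-1},$$

$$\omega(\zeta,\zeta')=\frac{m(\zeta)+\operatorname{Re}z}{\bar z},\qquad \chi(\zeta,\zeta')=\frac{(1-\omega)\bar\zeta}{m(\zeta)}.$$

We use these only when $m(\zeta)>0$. Since $\omega\bar\zeta=(m+\operatorname{Re}z)(\bar\zeta'-1)$, we have

$$m\operatorname{Re}\chi=\operatorname{Re}\zeta+(1-\operatorname{Re}\zeta')(m+\operatorname{Re}z). \tag{2.4}$$

A subscript $k$ on $m,z,\omega,\chi$ means evaluation at $(\zeta_k,\zeta_{k+1})$.

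**Lemma 2.3.** *Let $\zeta_0=1$, and let $\zeta_k\neq1$ and $\operatorname{Re}\zeta_k>0$ for $k\ge1$. Suppose that every $\omega_k$ is nonzero. Given $x_0$ and $g_0\ne0$, define*

$$g_{k+1}=\omega_kg_k,\qquad x_{k+1}-x_k=s_k=-\frac{\theta m_kg_k}{L_k\bar\zeta_k}, \tag{2.5}$$

*with $L_{k+1}$ computed by the chosen rule. Then*

$$\frac{y_k}{s_k}=\frac{L_k}{\theta}\chi_k,\qquad w_k=\frac{\theta m_k|g_k|^2}{L_k|\zeta_k|^2}\operatorname{Re}\zeta_k. \tag{2.6}$$

*If $\nabla f(x_k)=g_k$ and $f(x_k)-f(x_{k+1})\ge\delta w_k$ along this finite or infinite sequence, then the algorithm generates it. It does so with $d_k=-\zeta_kg_k$, without restarts and without backtracking.*

*Proof.* The identities (2.6) follow directly from (2.5). Suppose that $d_k=-\zeta_kg_k$. Then $g_k^Td_k<0$, $D_k=m_k|g_k|^2$ and $\eta_kd_k=s_k$. This step is accepted.

Write $\omega_k=\beta z_k$, with the real number $\beta=(m_k+\operatorname{Re}z_k)/|z_k|^2$. Then

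$$g_{k+1}^Ty_k=(|\omega_k|^2-\operatorname{Re}\omega_k)|g_k|^2=\beta(\beta|z_k|^2-\operatorname{Re}z_k)|g_k|^2=\beta D_k.$$

So $\beta_{k+1}=\beta$, and $\beta d_k=-\beta z_k(\zeta_{k+1}-1)g_k=(1-\zeta_{k+1})g_{k+1}$. Hence $d_{k+1}=-\zeta_{k+1}g_{k+1}$. ∎

By (2.6) and the Cauchy–Schwarz inequality, these trajectories satisfy

$$\begin{aligned}&\text{rule (II):}&&L_{k+1}=M\quad\text{if }|\chi_k|>M/L_0,\\ &\text{rule (III):}&&L_{k+1}=\max\{L_0,\ L_k|\operatorname{Re}\chi_k|/\theta\}.\end{aligned} \tag{2.7}$$

## 3 Global convergence

In this section we suppose that the algorithm does not stop, so that $g_k\ne0$ for all $k$.

Under rule (I), each poor direction forces $h_k$ to fall by a fixed factor. A long run of poor directions must therefore follow a very long step along a good one, and the decrease from that step pays for the whole run.

**Theorem 3.1.** *Suppose that Assumption A holds and rule (I) is used. For every $u\in[0,1]$, $L_0\in(0,L]$ and $N\ge1$,*

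$$\min_{k<N}\|g_k\|^2\le\frac{2L\Delta}{\delta\mu N}.$$

*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Call $k$ *good* if $\|d_k+g_k\|\le\|g_k\|/\sqrt2$, and *bad* otherwise. The index $0$ is good.

Let $k$ be good. The distance from $g_k$ to the line $\mathbb Rd_k$ is at most $\|g_k\|/\sqrt2$, so $p_k^2\ge\|g_k\|^2/2$. Expanding $\|d_k+g_k\|^2\le\|g_k\|^2$ gives $-g_k^Td_k\ge\|d_k\|^2/2$. Therefore

$$w_k=h_k\Big[(1-u)\|g_k\|^2\frac{-g_k^Td_k}{\|d_k\|^2}+up_k^2\Big]\ge\frac{h_k}{2}\|g_k\|^2. \tag{3.1}$$

Suppose in addition that $k+1,\dots,k+j$ are bad. We claim that

$$w_k\ge\frac{\mu(j+1)}{2L}\|g_k\|^2. \tag{3.2}$$

For $j=0$, Lemma 2.1 gives $h_k\ge\theta/L$ or $w_k\ge\rho p_k^2/L$, and either suffices.

Let $j\ge1$. If $i+1$ is bad, then (2.2) and rule (I) give

$$\frac1{\sqrt2}<t_i\le h_iL_{i+1}.$$

Since $L_{i+1}\le L$ and $h_{i+1}L_{i+1}<\frac12$, it follows that

$$h_i>\frac1{\sqrt2\,L}\qquad\text{and}\qquad h_i>\sqrt2\,h_{i+1}.$$

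Use the first inequality for $i=k+j-1$ and the second for $k\le i<k+j-1$. We obtain $h_k>2^{j/2-1}/L\ge(j+1)/(3L)$. With (3.1), this proves (3.2).

Now split $\{0,\dots,N-1\}$ into blocks, each consisting of a good index and the bad indices that follow it. Sum (3.2) over the blocks and apply Lemma 2.1. ∎

**Theorem 3.2.** *Suppose that Assumption A holds and $u=1$. With any of the three rules,*

$$\sum_{k\ge0}\|g_k\|^2\le\frac{7L^4\Delta}{\delta\mu L_0^3}, \tag{3.3}$$

*so $g_k\to0$. With rule (III) we also have, for every $N\ge1$,*

$$\min_{k<N}\|g_k\|^2\le\frac{17L^2\Delta}{\delta\mu^2L_0N}. \tag{3.4}$$

*Proof.* Since $u=1$, we have $\|s_k\|=h_kp_k$, $w_k=h_kp_k^2$ and $\|y_k\|=t_kp_k$. Lemma 2.1 gives $h_k\ge\mu/L$. Hence

$$p_k^2\le Lw_k/\mu,\qquad t_kp_k^2\le Lw_k,\qquad \|g_0\|^2=p_0^2\le\frac{L\Delta}{\delta\mu}. \tag{3.5}$$

Put $K=L/L_0\geq1$, so that $t_k\le K/2$. By (2.3),

$$\|g_{k+1}\|^2\le2(1+t_k)^2(p_{k+1}^2+t_k^2p_k^2)\le\frac92K^2L\Big(\frac{w_{k+1}}\mu+\frac{Kw_k}2\Big).$$

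Summing and adding the bound for $\|g_0\|^2$ proves (3.3).

Now use rule (III), and let $\gamma=\min_{k<N}\|g_k\|$. Call an index $k\le N-2$ *steady* if $h_{k+1}\ge h_k/2$. For such an index,

$$\frac{|s_k^Ty_k|}{\|s_k\|}\le L_{k+1}h_kp_k\le2L_{k+1}h_{k+1}p_k\le p_k.$$

Both $1+t_k$ and $2t_k$ are at most $2Lh_k/\mu$. So (2.3) yields

$$\gamma^2\le\frac{4L^2h_k^2}{\mu^2}(p_k+p_{k+1})^2\le\frac{16L^2}{\mu^2}h_k(w_k+w_{k+1}). \tag{3.6}$$

Cut $\{0,\dots,N-1\}$ into blocks after each steady index. Within a block, $h$ at least halves at each step. If a block has length $j$ and ends at $k$, then

$$h_k\le2^{1-j}\frac{\theta}{L_0}\le\frac1{2jL_0}.$$

Every block except the last ends at a steady index, so (3.6) gives

$$j\gamma^2\le\frac{8L^2}{\mu^2L_0}(w_k+w_{k+1}).$$

These blocks contribute at most $16L^2\Delta/(\delta\mu^2L_0)$ to $N\gamma^2$. For the last block, $h_{N-1}\ge\mu/L$ gives $j\le L/(2\mu L_0)$. By (3.5), its contribution is at most $L^2\Delta/(2\delta\mu^2L_0)$. This proves (3.4). ∎

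## 4 Worst-case examples

We first show that Theorem 3.2 extends to no other member of the family.

**Theorem 4.1.** *Let $0\le u<1$, and use rule (II) or rule (III) with any admissible $\delta,\theta,\rho,L_0,M$. There are a function $f\in C^\infty(\mathbb R^2)$, equal to $\|x\|^2$ outside a compact set, and a point $x_0$ for which the algorithm generates an infinite sequence with*

$$\inf_k\|g_k\|>0.$$

*Every direction given by (1.2) is a descent direction, and every first trial step is accepted. Moreover, $\beta_{k+1}>0$ and $g_{k+1}^Td_k>0$ for all $k$.*

*Proof.* Put $\nu=1-u>0$. We first construct a cycle of (2.5) with $\operatorname{Re}\zeta_k=0$, that is, with $d_k\perp g_k$. Its steps are nonzero because $m_k=\nu$. We then approach this cycle through descent directions.

*Step 1: the cycle.* For real nonzero $a,b$, put

$$P=\nu+\frac{ab}{1+b^2},\qquad Q=\nu+\frac{ab}{1+a^2}.$$

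Consider the sequence $\zeta=(1,ib,ia,ib,ia,\dots)$. From the definitions and (2.4), its three transitions have the following data:

$$\begin{array}{c|c|c}(\zeta,\zeta')&\omega&\operatorname{Re}\chi\\ \hline (1,ib)&\omega_s=-\dfrac{b^2(1+ib)}{1+b^2}&1+\dfrac{b^2}{1+b^2}\\[2mm] (ia,ib)&\omega_e=P(b-i)/a&P/\nu\\[1mm] (ib,ia)&\omega_o=Q(a-i)/b&Q/\nu\end{array}$$

Let $\Omega=\omega_e\omega_o$. Substitute $b=(1+a^2)(aq-\nu)/a$, so that $Q=aq$. Then $1/b$, $P$ and $\Omega$ extend analytically to a neighbourhood of $(a,q)=(0,1/\nu)$. There $1/b=-a/\nu+O(a^2)$, $P=\nu+O(a^2)$, and

$$\Omega=Pq(1-i/b)(a-i)=-i\nu q\,[1+i(1+1/\nu)a]+O(a^2).$$

Thus $(a,q)\mapsto\Omega$ is a diffeomorphism from a neighbourhood of $(0,1/\nu)$ onto a neighbourhood of $-i$. Also, $\operatorname{Re}\Omega=Pq(a-1/b)$ has the sign of $a$.

Take roots of unity with positive real part that tend to $-i$. Their preimages give a sequence of pairs $(a,b)$ for which $\Omega$ is a root of unity and

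$$a\to0^+,\qquad ab\to-\nu,\qquad P\to\nu,\qquad Q\to0^+.$$

Since $\partial b/\partial q\neq0$, each pair also satisfies

$$\partial_a\Omega\ \text{and}\ \partial_b\Omega\ \text{are linearly independent over }\mathbb R, \tag{4.1}$$

where $\Omega$ is viewed as a function of $(a,b)$.

Along this sequence, $\omega_s\sim-ib$, $\omega_e\sim-\nu^2/a^2$ and $\omega_o\to0$. Hence $|\chi|\to\infty$ for all three transitions, while $\operatorname{Re}\chi$ tends to $2$, $1$ and $0$, respectively. For small $a$, (2.7) therefore gives

$$\begin{aligned}&\text{rule (II):}&&L_k=M\quad(k\ge1),\\ &\text{rule (III):}&&L_{2j}=L_0,\quad L_{2j+1}=L_0\operatorname{Re}\chi_{2j}/\theta\quad(j\ge0).\end{aligned} \tag{4.2}$$

For the second line it suffices that $\theta<\operatorname{Re}\chi_{2j}<3$ and $|\operatorname{Re}\chi_{2j+1}|<\theta^2/3$. All the inequalities used are strict, so (4.2) survives uniformly small perturbations of $\zeta_1,\zeta_2,\dots$.

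*Step 2: the position of the points.* Normalize by $g_1=\omega_e$. For $k=2j+l\ge2$ with $l\in\{0,1\}$, (2.5) gives $s_k=\Omega^jS_l^*$, where

$$S_0^*=-\frac{i\theta\nu}{L_2a},\qquad S_1^*=-\frac{i\theta\nu\,\omega_e}{L_3b}.$$

After a translation, $x_k=\Omega^jX_l^*$, where

$$X_0^*=\frac{S_0^*+S_1^*}{\Omega-1},\qquad X_1^*=X_0^*+S_0^*.$$

As $a\to0$, we have $S_1^*/S_0^*\to\sigma$, with $\sigma=\nu$ under rule (II) and $\sigma=\theta\nu$ under rule (III). Consequently

$$\frac{2X_0^*}{S_0^*}\to-(1+\sigma)+i(1+\sigma),\qquad \frac{2X_1^*}{S_0^*}\to(1-\sigma)+i(1+\sigma). \tag{4.3}$$

For small $a$, the cycle thus consists of two regular polygons, inscribed in different circles about $0$. The two limits in (4.3) are independent over $\mathbb R$, and $\omega_e/|\omega_e|\to-1$. So, for small $a$,

$$X_0^*\ \text{and}\ \bar\omega_eX_1^*\ \text{are linearly independent over }\mathbb R. \tag{4.4}$$

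It remains to locate the first two points. We have $s_1=(L_3/L_1)S_1^*$ and $s_0=-\theta\omega_e/(L_0\omega_s)$, so $s_0/S_0^*\to L_2/L_0$.

Under rule (II), $x_1=X_1^*$, and $2x_0/S_0^*$ tends to $1-\sigma-2M/L_0+i(1+\sigma)$. Since $M>L_0$, the point $x_0$ lies outside both circles for small $a$.

Under rule (III), $L_3/L_1\to\frac12$. Hence $2x_0/S_0^*$ and $2x_1/S_0^*$ tend to $-1+i(1+\sigma)$ and $1+i(1+\sigma)$. For small $a$, the points $x_0,x_1$ are distinct and lie strictly between the circles.

Call $x_0$, together with $x_1$ under rule (III), the *initial points*. Fix a pair $(a,b)$ for which all the statements above hold.

*Step 3: approaching the cycle.* For $\tau\in(0,1)$ and $v=(v_0,v_1)\in\mathbb R^2$, put

$$Z_0(t)=ia+(1+iv_0)t,\qquad Z_1(t)=ib+(1+iv_1)t,\qquad t\in\mathbb R.$$

We take $\zeta_0=1$ and $\zeta_{2j+l}=Z_l(\tau^jt_*)$ for $2j+l\ge1$. The small number $t_*>0$ will be chosen last. Define

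$$\Phi(t)=\Omega^{-1}\,\omega(Z_0(t),Z_1(t))\,\omega(Z_1(t),Z_0(\tau t)),$$

$$G_0(t)=\prod_{j\ge0}\Phi(\tau^jt)^{-1},\qquad G_1(t)=\omega(Z_0(t),Z_1(t))\,G_0(t).$$

Since $\Phi$ is analytic and $\Phi(0)=1$, the product is analytic near $0$. It satisfies $G_0(\tau t)=\Phi(t)G_0(t)$.

In accordance with (4.2), put $E_0=E_1=M$ under rule (II). Under rule (III), put $E_0=L_0$ and $E_1=L_0\operatorname{Re}\chi(Z_0,Z_1)/\theta$. Let

$$S_l(t)=-\frac{\theta\,m(Z_l(t))\,G_l(t)}{E_l(t)\,\overline{Z_l(t)}}.$$

Expand $S_0+S_1=\sum_{r\ge0}c_rt^r$ and set

$$X_0(t)=\sum_{r\ge0}\frac{c_rt^r}{\Omega\tau^r-1},\qquad X_1=X_0+S_0.$$

The denominators are bounded away from zero. So $X_0$ is analytic near $0$, and $\Omega X_0(\tau t)=X_1(t)+S_1(t)$. It follows that

$$g_{2j+l}=\Omega^jG_l(\tau^jt_*),\qquad x_{2j+l}=\Omega^jX_l(\tau^jt_*) \tag{4.5}$$

solve (2.5) after the initial points. The initial points and their gradients are recovered by running (2.5) backwards. We have $X_l(0)=X_l^*$, and as $t_*\to0$ the initial points tend to those of Step 2.

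The function values along the curves $X_l$ will be

$$F_l(t)=\int_0^tG_l(\xi)^TX_l'(\xi)\,d\xi.$$

We now choose $\tau$ and $v$ so that these values pass the Armijo test.

For fixed $\tau$, the map $v\mapsto(F_0'(0),F_1'(0))$ is affine. As $\tau\to1$, the derivative $\Phi'(0)$ tends to an affine function $\Lambda(v)$ with linear part $(v_0\partial_a\Omega+v_1\partial_b\Omega)/\Omega$. By (4.1), $\Lambda:\mathbb R^2\to\mathbb C$ is a bijection.

We have $G_0'(0)=-\Phi'(0)/(1-\tau)$, and $S_l/G_0$ does not depend on $\tau$. Hence, as $\tau\to1$,

$$(1-\tau)S_l'(0)\to-\Lambda(v)S_l^*,\qquad (1-\tau)X_l'(0)\to-\Lambda(v)X_l^*,$$

and therefore

$$(1-\tau)\big(F_0'(0),F_1'(0)\big)\to-\big(\operatorname{Re}(\Lambda(v)X_0^*),\ \operatorname{Re}(\Lambda(v)\bar\omega_eX_1^*)\big).$$

By (4.4), the limit is an affine bijection of $\mathbb R^2$. Fix $\tau$ so close to $1$ that $v\mapsto(F_0'(0),F_1'(0))$ is a bijection too.

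By (2.6), $w_{2j+l}=\gamma_lt+O(t^2)$ at $t=\tau^jt_*$. The constants $\gamma_0,\gamma_1$ are positive and do not depend on $v$. Choose $v$ so that

$$F_0'(0)-F_1'(0)=\gamma_0,\qquad F_1'(0)-\tau F_0'(0)=\gamma_1. \tag{4.6}$$

The solution of this system has $F_0'(0)=(\gamma_0+\gamma_1)/(1-\tau)>0$ and $F_1'(0)>0$. In particular, $X_l'(0)\ne0$. Since $\delta<1$, (4.6) shows that for small $t_*$ and all $t=\tau^jt_*$,

$$F_0(t)-F_1(t)\ge\delta w_{2j},\qquad F_1(t)-F_0(\tau t)\ge\delta w_{2j+1}, \tag{4.7}$$

at every index after the initial points.

*Step 4: the function.* The map $(t,r)\mapsto X_l(t)+irX_l'(0)$ is a local diffeomorphism at $(0,0)$. Near $X_l^*$, define

$$\psi_l\big(X_l(t)+irX_l'(0)\big)=F_l(t)+r\,G_l(t)^T\big(iX_l'(0)\big).$$

Differentiating in $t$ and $r$ at $r=0$ gives $\nabla\psi_l(X_l(t))=G_l(t)$.

Choose small disjoint closed discs about the finitely many vertices $\Omega^jX_l^*$ and about the initial points of Step 2. Then take $t_*$ so small that each $x_k$ lies in the interior of its disc.

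On the disc about $\Omega^jX_l^*$, set $f(x)=\psi_l(\Omega^{-j}x)$. On the disc of an initial point $x_k$, let $f$ be affine with gradient $g_k$ and with $f(x_k)=f(x_{k+1})+w_k$. Join these pieces to $\|x\|^2$ by smooth cutoff functions.

By (4.5), (4.7) and Lemma 2.3, the algorithm generates $\{x_k\}$. No $g_k$ vanishes, $|g_{2j}|\to1$, and $|g_{2j+1}|\to|\omega_e|>0$. Hence $\inf_k|g_k|>0$.

Finally, $m_k+\operatorname{Re}z_k$ is close to one of the positive numbers $b^2/(1+b^2)$, $P$, $Q$. So $\beta_{k+1}>0$, and

$$g_{k+1}^Td_k=(1-\operatorname{Re}\zeta_{k+1})(m_k+\operatorname{Re}z_k)|g_k|^2>0.\qquad∎$$

**Remark 4.1.** This function satisfies the hypotheses of [1], so Theorem 3.1 of [1] is false for $u<1$ with rule (II) or (III). Replacing $\beta_k$ by $\max\{\beta_k,0\}$ leaves the trajectory unchanged. So does adding the weak Wolfe curvature condition.

**Remark 4.2.** Nonconvexity and two variables are both necessary in Theorem 4.1. With $K=L/L_0$, (2.2) gives $D_k\ge p_k\|d_k\|/(1+K)$. Lemma 2.1 then gives $w_k\ge\mu p_k^2/((1+K)L)$, so $p_k\to0$. If $n=1$, then $p_k=|g_k|$. If $f$ is convex with a globally $L$-Lipschitz gradient, then

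$$\|y_k\|^2\le2L\big(f(x_{k+1})-f(x_k)+w_k\big)\le2Lw_k\to0,$$

and (2.3) gives $g_k\to0$.

Next we show that both powers of $L$ in Theorem 3.2 are exact.

**Theorem 4.2.** *Let $u=1$, and fix $\delta,\theta,\rho,L_0,M$. Put $\kappa=1$ for rule (III) and $\kappa=2$ for rule (II). There is a constant $c_0>0$ with the following property. For every sufficiently large $L$, and every $N$ sufficiently large in terms of $L$, there are a function $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient and bounded level sets, and a point $x_0$, such that*

$$\min_{k<N}\|g_k\|^2\ge c_0\frac{L^{2\kappa}\Delta}{N}>0.$$

*The first $N$ iterations involve no restart and no backtracking.*

*Proof.* Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ and $\asymp$ depend only on the fixed parameters. We apply Lemma 2.3 with

$$\zeta_0=1,\qquad \zeta_1=\varepsilon+i,\qquad \zeta_k=\varepsilon^{\kappa-1}r_k+ib_k/\varepsilon\quad(k\ge2),$$

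where the real pairs $(r_k,b_k)$ have period $\kappa+1$. With $\lambda=\theta^3/2$, their base values are

$$\begin{aligned}\kappa=1:&\quad (b_2,b_3)=(1,-1),&&(r_2,r_3)=(1+\lambda,\,1+1/\lambda),\\ \kappa=2:&\quad (b_2,b_3,b_4)=(1,1,-\tfrac12),&&(r_2,r_3,r_4)=(2,2,\tfrac12).\end{aligned}$$

*Step 1: periodic gradients.* For $k\ge2$,

$$z_k=\frac{\varepsilon^\kappa r_k+ib_k}{\varepsilon^\kappa r_{k+1}+ib_{k+1}-\varepsilon}.$$

So $\omega_k$ is analytic in $\varepsilon$ and the parameters, and

$$\omega_k=\begin{cases}1+r_kb_{k+1}/b_k+O(\varepsilon),&\kappa=1,\\ 1+\varepsilon\,(r_kb_{k+1}/b_k-i/b_{k+1})+O(\varepsilon^2),&\kappa=2.\end{cases} \tag{4.8}$$

In this step, sums and products run over one period. Let $\Pi=\prod\omega_k$. It is close to $1$, and it is a real multiple of $\prod(1-1/\bar\zeta_k)$. Hence $H_1=\varepsilon^{-1}\arg\Pi$ and $H_2=\varepsilon^{1-\kappa}\log|\Pi|$ extend analytically to $\varepsilon=0$, where

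$$H_1=-\sum\frac1{b_k},\qquad H_2=\begin{cases}\sum\log|1+r_kb_{k+1}/b_k|,&\kappa=1,\\ \sum r_kb_{k+1}/b_k,&\kappa=2.\end{cases}$$

Both vanish at the base values. There $\partial H_1/\partial r_3=0$, $\partial H_1/\partial b_3\ne0$ and $\partial H_2/\partial r_3\ne0$. By the implicit function theorem, a change of $O(\varepsilon)$ in $(r_3,b_3)$ makes $\Pi=1$. With this change, $g_k$ is periodic for $k\ge2$.

For the first two transitions, $\omega_0\to-(1+i)/2$, $z_1=\varepsilon+O(\varepsilon^2)$ and $\omega_1\to2$ as $\varepsilon\to0$. Normalize by $g_2=i$. Then $g_1\to i/2$, $g_0\to-(1+i)/2$, and $|g_k|\asymp1$ for all $k$.

*Step 2: the estimates $L_k$.* Let $\kappa=2$. By (4.8) and $\omega_1\to2$, we have $|\chi_k|\asymp1/\varepsilon$ for $k\ge1$. So $L_k=M$ for $k\ge2$.

Let $\kappa=1$. By (2.4), the real parts of $\chi_0,\chi_1,\chi_2,\chi_3$ tend to

$$\frac32,\qquad 1-2\lambda,\qquad \frac\lambda{1+\lambda},\qquad \frac1{1+\lambda}.$$

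By (2.7), $L_1\le2L_0/\theta$ and $L_2\le2L_0/\theta^2$. The choice of $\lambda$ then gives $L_3=L_0$, $L_4\le L_0/\theta$ and $L_5=L_0$.

In both cases $L_k\asymp1$, and $L_k$, $s_k$, $w_k$ are periodic for $k\ge3$.

*Step 3: the points and values.* By (2.5),

$$s_0=\frac{\theta}{2L_0}(1+i+o(1)),\qquad s_1=\frac{\theta\varepsilon}{2L_1}(1+o(1)),$$

$$s_k=-\frac{i\theta r_kg_k}{L_kb_k}\,\varepsilon^\kappa(1+O(\varepsilon))\qquad(k\ge2).$$

If $\kappa=1$, then $g_3=-\lambda i+O(\varepsilon)$. So each $s_k$ with $k\ge2$ is a positive number of order $\varepsilon$, up to $O(\varepsilon^2)$.

If $\kappa=2$, the steps $s_2,s_3,s_4$ are $\theta\varepsilon^2/M$ times $2,2,-1$, up to $O(\varepsilon^3)$. The partial sums $0,2,4$ are distinct modulo the total, which is $3$.

Let $T$ be the sum of $s_k$ over a period with $k\ge3$. Rotate the whole configuration through an angle $O(\varepsilon)$ so that $T>0$, and place $x_2$ at $0$. For $k\ge2$ we then have, uniformly in $k$,

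$$\operatorname{Re}x_k\ge0,\qquad \operatorname{Re}x_k=O(k\varepsilon^\kappa),\qquad \operatorname{Im}x_k=O(\varepsilon^{\kappa+1}).$$

Moreover, for a small constant $c_1>0$, the discs with centres $x_k$ and radii

$$\ell_0=c_1,\qquad \ell_1=c_1\varepsilon,\qquad \ell_k=c_1\varepsilon^\kappa\quad(k\ge2)$$

are pairwise disjoint.

Define values $f_k$ by $f_2=0$ and $f_k-f_{k+1}=w_k$. By (2.6), $w_0=O(1)$, $w_1=O(\varepsilon^2)$ and $w_k\asymp\varepsilon^{2\kappa}$ for $k\ge2$. Let $\gamma$ be the sum of $w_k$ over a period with $k\ge3$, divided by $T$. Then $\gamma\asymp\varepsilon^\kappa$, and periodicity gives

$$f_k=-\gamma\operatorname{Re}x_k+O(\varepsilon^{2\kappa})\qquad(k\ge2).$$

*Step 4: the function.* Put

$$F(x)=\varepsilon\sin(\operatorname{Im}x/\varepsilon)-\gamma\operatorname{Re}x,\qquad A_k=f_k-F(x_k),\qquad B_k=g_k-\nabla F(x_k).$$

We have $A_0,B_0,B_1=O(1)$ and $A_1=O(\varepsilon)$. For $k\ge2$ we have $A_k=O(\varepsilon^{\kappa+1})$ and $B_k=O(\varepsilon^{\kappa-1})$. When $\kappa=2$, the last bound uses $g_k=i+O(\varepsilon)$. Thus, for all $k$,

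$$\frac{|A_k|}{\ell_k^2}+\frac{|B_k|}{\ell_k}=O(1/\varepsilon). \tag{4.9}$$

Let $\phi$ be a smooth function supported in the open unit disc and equal to $1$ near $0$. Let $R$ be the convex hull of $x_0,\dots,x_N$. Define

$$f(x)=F(x)+\sum_{k=0}^N\phi\Big(\frac{x-x_k}{\ell_k}\Big)\big[A_k+B_k^T(x-x_k)\big]+\operatorname{dist}(x,R)^2.$$

Then $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, so the algorithm generates $x_0,\dots,x_N$ by Lemma 2.3. The level sets of $f$ are bounded.

The squared distance to a convex set has a $2$-Lipschitz gradient. Together with (4.9) and the disjointness of the discs, this shows that $\nabla f$ is $C/\varepsilon$-Lipschitz, with $C$ independent of $N$ and $\varepsilon$.

The sum in the definition of $f$ is $O(1)$, and

$$-\gamma\operatorname{Re}x+\operatorname{dist}(x,R)^2\ge-\gamma\max_{k\le N}\operatorname{Re}x_k-\gamma^2/4.$$

Hence $\Delta=O(1+N\varepsilon^{2\kappa})$. Take $\varepsilon=C/L$ and $N\ge\varepsilon^{-2\kappa}$. Then $L^{2\kappa}\Delta/N=O(1)$, while $|g_k|\asymp1$ for all $k\le N$. ∎

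## 5 Conclusions

Once the algorithm of [1] is completed by a restart at non-descent directions, it satisfies $\inf_k\|g_k\|=0$ for every function obeying Assumption A if and only if rule (I) is used or $u=1$. Rule (I) gives the optimal order of complexity for the whole family, however small $L_0$ is. For the LS method with fixed parameters, rules (II) and (III) cost extra factors of exact order $L^3$ and $L$.

These bounds count iterations, and hence gradient evaluations. For $u=1$, Lemma 2.1 also limits each line search to $1+\log_{1/\rho}(L/L_0)$ reductions of the step. We have not bounded the number of function evaluations for $u<1$.

## References

[1] C. Hu, B. Zhang and W. Shi. *A family of conjugate gradient methods*. Advanced Modeling and Optimization.

[2] J. Barzilai and J. M. Borwein. *Two-point step size gradient methods*. IMA J. Numer. Anal. 8 (1988), 141–148.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. *Lower bounds for finding stationary points I*. Math. Program. 184 (2020), 71–120.

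[4] L. Grippo and S. Lucidi. *A globally convergent version of the Polak–Ribière conjugate gradient method*. Math. Program. 78 (1997), 375–391.

[5] J. Sun and J. Zhang. *Global convergence of conjugate gradient methods without line search*. Ann. Oper. Res. 103 (2001), 161–173.

[6] Z. J. Shi and J. Shen. *Convergence of Liu–Storey conjugate gradient method*. European J. Oper. Res. 182 (2007), 552–560.

[7] R. Chan-Renous-Legoubin and C. W. Royer. *A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression*. EURO J. Comput. Optim. 10 (2022), 100044.

[8] M. Kimiaei and S. Babaie-Kafaki. *Safeguarded learning-assisted nonlinear conjugate gradient methods*. arXiv:2611.25707 (2026).

[9] H. Mohammad, M. S. Muhammad, K. Mohammed and H. Choi. *A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration*. arXiv:2612.02940 (2026).

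[10] M. J. D. Powell. *Nonconvex minimization calculations and the conjugate gradient method*. Lecture Notes in Math. 1066, Springer (1984), 122–141.

[11] Y. H. Dai. *Convergence properties of the BFGS algorithm*. SIAM J. Optim. 13 (2002), 693–701.

[12] C. Cartis, N. I. M. Gould and Ph. L. Toint. *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*. arXiv:1709.07180 (2017).

[13] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan. *Convergence properties of nonlinear conjugate gradient methods*. SIAM J. Optim. 10 (1999), 345–358.
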